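# Hidden levels in Tikhonov regularized methods for hierarchical variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which solution of a nested monotone variational inequality with bounded domain is selected by prox-penalization, and whether the output converges at all. The Tikhonov parameters $\beta_t$ decrease to zero and are not summable, and the errors are summable. For semialgebraic or globally subanalytic data in $\mathbb R^d$, the two given levels generate a finite hierarchy of monotone problems with rational orders $1=p_1<\dots<p_m$. All runs solve level $j$, in the sense of weighted averages, exactly when $\sum_t\beta_t^{p_j}=\infty$. This gives sharp convergence criteria without an Attouch–Czarnecki condition. For $\beta_t=t^{-\eta}$ with $0<\eta<1$, the usual averages converge on all such problems if and only if $\eta$ is irrational. The last iterate converges on all piecewise affine problems in $\mathbb R^d$, $d\ge2$, if and only if $\sum_t\beta_t^{2\lfloor d/2\rfloor}=\infty$. A feedback rule makes the last iterate converge at a problem-dependent polynomial rate on every globally subanalytic problem, which no prescribed parameter sequence can do. In a separable Hilbert space, under a finite length assumption on Tikhonov curves, the averages converge weakly for all but countably many $\eta\in(0,1)$.

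## I. INTRODUCTION

Let $\mathcal H$ be a real Hilbert space. This paper concerns the problem
$$
\text{find }\bar u\in\mathcal S_0:=\operatorname{zer}(A+F)\ \text{ with }\ \langle G\bar u,u-\bar u\rangle\ge0\quad\forall u\in\mathcal S_0,\tag{P}
$$
under the following standing hypothesis.

**Assumption 1.**
1. $F,G:\mathcal H\to\mathcal H$ are monotone and Lipschitz, with constants $L_F,L_G$.
2. $A:\mathcal H\to2^{\mathcal H}$ is maximally monotone, and $D:=\overline{\operatorname{dom}}\,A$ has finite diameter $\Omega$.

We write $M=A+F$ and $M_\beta=M+\beta G$, and denote the solution set of (P) by $\mathcal S_1$. The model covers simple bilevel optimization, equilibrium selection and games played over the equilibria of another game [1]–[5].

A diagonal method takes one step for $M_{\beta_t}$ at time $t$ while $\beta_t\to0$. The condition $\sum_t\beta_t=\infty$ gives the upper level enough time to act. However, the interaction of $M$ and $G$ also creates forces of higher order in $\beta$. They do not appear in (P), and they can decide the outcome.

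**Example 1 (Simple bilevel optimization).** Minimize $g(s,x)=-s$ over the minimizers of $f(s,x)=s^2/(2x)$ on $[-1,1]\times[1,2]$. Every point of $\{0\}\times[1,2]$ is a solution. Eliminating $s=\beta x$ from $f+\beta g$ leaves $-\beta^2x/2$. This is a further level, of order two. It prefers the point $(0,2)$, where $f$ is flattest, and it is solved by all runs exactly when $\sum_t\beta_t^2=\infty$.

**Example 2 (Nested zero-sum games).** Two players choose $x,y\in[-1,1]^2$. The lower payoff is $x_1y_1$, and the upper payoff $x_1y_2+x_2y_1$ vanishes on $\mathcal S_0$. Eliminating $x_1,y_1$ from the regularized game leaves the payoff $-\beta^2x_2y_2$. The iterates circle in this hidden game, through the angle $\sum_{s<t}\beta_s^2$ to leading order. For $\beta_t=t^{-1/2}$ the angle grows like $\log t$, which is too slow for the usual averaging to remove.

### A. Contributions

Call (P) *tame* if $\mathcal H=\mathbb R^d$ and the data are semialgebraic or globally subanalytic. Call it *polyhedral* if, moreover, they are piecewise affine. For nonincreasing, nonsummable $\beta_t\to0$ and summable errors, we prove the following.

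1. **Selection.** A tame problem has finitely many levels, with rational orders $p_j$. All runs solve level $j$ in the mean if and only if $\sum_t\beta_t^{p_j}=\infty$ (Theorems 4 and 7).
2. **Universality.** Every finite tame hierarchy that ends with a least-norm selection is hidden in a two-level problem with one more variable and a linear upper objective (Theorem 5).
3. **Averages.** Let $\beta_t=t^{-\eta}$, $0<\eta<1$. The usual averages converge on all tame problems if and only if $\eta$ is irrational. They converge on all polyhedral problems in $\mathbb R^d$ if and only if $1/\eta\notin\{2,\dots,\lfloor d/2\rfloor\}$ (Theorem 9).
4. **Last iterate.** It converges on all polyhedral problems in $\mathbb R^d$, $d\ge2$, if and only if $(\beta_t)\notin\ell^{2\lfloor d/2\rfloor}$. It converges on all tame problems if and only if $(\beta_t)$ lies in no $\ell^p$, $p<\infty$ (Theorem 10).
5. **Feedback.** A rule that only watches the iterates gives a polynomial last-iterate rate on every tame problem. No prescribed sequence $(\beta_t)$ does so (Theorem 11).

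The sufficiency statements in items 1, 3 and 4 also cover the regularized extragradient method. Necessity is proved for exact prox-penalization. In infinite dimension we obtain less: under separability and Assumption 2 below, the averages converge weakly for all but countably many $\eta$.

The double loop scheme studied here is that of Marschner and Staudigl [1], which follows [2]. The outer loop theorem of [1] states that weak cluster points of the iterates solve (P). It rests on Lemma 2 of [1], which holds for paramonotone $G$ but not for every monotone $G$. The case $p=1$ of Section V-A shows that some such restriction is needed; see also [3].

For merely monotone data, [3] proves subsequential convergence of averages, and [4], [5] give gap rates, which are balanced at $\eta=1/2$. By Example 2, the averages need not converge at that exponent. The closest results on convergence of the whole sequence assume a summability condition of Attouch–Czarnecki type [6]. They concern averages in [7], [8], and the last iterate for a convex upper objective in [9]. That condition asks $\beta_t$ to decay fast, for instance $\eta>1/2$ under quadratic growth. We do not use it.

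Several ideas are borrowed. Comparison with an optimal path of finite length goes back to [10], [11]. Semialgebraicity was used to control a vanishing discount in [12], and [13] tunes a discount by feedback. Our hidden operators are monotone counterparts of $\Gamma$-developments [14] and of Kato's reduction process for matrices [15]. Explicitly given multilevel hierarchies are treated in [16], and our selection law resembles Hajek's cooling theorem [17]. The proofs use the averaging argument of [18] and a comparison in the style of [19].

## II. PRELIMINARIES

We use the standard facts of [20]. The resolvent of $B$ is $J_B=(\mathrm{Id}+B)^{-1}$, and $N_K$ and $\Pi_K$ are the normal cone and the projector of $K$. A map on $\mathcal H$ is the resolvent of a maximally monotone operator if and only if it is firmly nonexpansive. A maximally monotone operator with bounded domain has a zero.

Let $\mathcal H=\mathbb R^d$ and $\Gamma=\{(y,a,Gy):a\in My\}$. We call (P) *definable* if $\Gamma$ belongs to an o-minimal expansion of the real field, *tame* if $\Gamma$ is globally subanalytic, and *polyhedral* if $\Gamma$ is a finite union of polyhedra. "Tame" has the same meaning for other sets and maps. It includes semialgebraic objects and analytic functions restricted to compact boxes. We need three facts [21], [22].

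- **(T1)** Sets given by first-order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection. The same holds with "tame" in place of "definable".
- **(T2)** A definable real function on $(0,1]$ is monotone near $0$. Hence a bounded definable curve has bounded variation near $0$.
- **(T3)** For a tame function $\rho(\theta,\beta)$ there is a finite set $Q\subset\mathbb Q$ with the following property. For each $\theta$, either $\rho(\theta,\beta)=0$ for all small $\beta>0$, or $\rho(\theta,\beta)\sim c\beta^q$ as $\beta\downarrow0$, with $c\ne0$ and $q\in Q$.

We call $q$ the *order* of $\rho(\theta,\cdot)$, and assign the order $\infty$ in the first case. Exponents that index the operators below are always positive rationals.

**Assumption 2.** For each $p$ and each $x\in\mathcal H$, the curve $\beta\mapsto R_{p,\beta}x:=J_{\beta^{-p}M_\beta}x$ has bounded variation near $0$.

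**Lemma 1.** *Assumption 2 holds in each of the following cases.*

*(i) (P) is definable.*

*(ii) $A=N_X$, where $X$ is bounded and given by finitely many continuous convex quadratic inequalities $c_i\le0$ with a Slater point. The maps $F,G$ are real analytic, and $F+P$ is strongly monotone for some orthogonal projector $P$ of finite rank.*

*Proof.* The curve lies in $D$, so (i) follows from (T1) and (T2).

For (ii), write $p=n/k$ and $\beta=s^k$. For $s\in[0,1]$, $\lambda\ge0$ and $\xi\in\operatorname{ran}P$, the strongly monotone equation
$$
\Big(F+P+s^kG+\sum_i\lambda_i\nabla c_i\Big)(y)+s^n(y-x)=\xi
$$
has a unique solution $h(s,\lambda,\xi)$. It is analytic by the implicit function theorem. We have $h=R_{p,\beta}x$ whenever $\xi=Ph$, $c_i(h)\le0$ and $\lambda_ic_i(h)=0$. By Slater's condition, this finite system has a solution $(\lambda,\xi)$ in a fixed compact box for every $s\in(0,1]$. A tame selection of solutions has bounded variation near $0$, and $h$ is Lipschitz on compact boxes. ∎

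The next two lemmas, except for Lemma 2(iv), do not use the affine dependence of $M_\beta$ on $\beta$. They apply equally to tame families $M+\sum_i\beta^{q_i}H_i$ with monotone Lipschitz $H_i$.

**Lemma 2 (Hidden operators).** *Under Assumption 2, $R_p=\lim_{\beta\downarrow0}R_{p,\beta}$ is the resolvent of a maximally monotone operator $G_p$ with domain in $D$. Put $Z(p)=\operatorname{zer}G_p\neq\emptyset$.*

*(i) If $\beta_n\to0$, $(x_n,v_n)\to(x,v)$ and $\beta_n^pv_n\in M_{\beta_n}x_n$, then $v\in G_px$.*

*(ii) Each $(y,v)\in\operatorname{graph}G_p$ is the limit of a curve $(y(\beta),v(\beta))$, of bounded variation near $0$, with $\beta^pv(\beta)\in M_\beta y(\beta)$.*

*(iii) If $p<q$, then $Z(q)\subseteq\overline{\operatorname{dom}}\,G_q\subseteq Z(p)$.*

*(iv) $G_1=G+N_{\mathcal S_0}$, so that $Z(1)=\mathcal S_1$.*

*Proof.* The pointwise limit $R_p$ exists and is firmly nonexpansive. For (i), pass to the limit in $x_n=R_{p,\beta_n}(x_n+v_n)$. For (ii), take $y(\beta)=R_{p,\beta}(y+v)$ and $v(\beta)=y+v-y(\beta)$. Part (iii) follows by applying (ii) at order $q$ and then (i) at order $p$.

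For $p=1$, the curve in (ii) satisfies $\beta(v(\beta)-Gy(\beta))\in My(\beta)$. Hence $y\in\mathcal S_0$. Monotonicity of $M$ against its zeros gives $v-Gy\in N_{\mathcal S_0}(y)$. Thus $G_1\subseteq G+N_{\mathcal S_0}$, and maximality gives (iv). ∎

**Lemma 3.** *In the tame case there is a function $\nu:D\to\mathbb Q\cup\{\infty\}$ with finitely many values such that, for all $p$,*
$$
Z(p)=\{\nu>p\},\qquad\overline{\operatorname{dom}}\,G_p=\{\nu\ge p\}.
$$

*Proof.* For $x\in D$ and $r>0$ define the tame function
$$
\rho(x,r,\beta)=\min\{\|b\|_\infty:\ b\in M_\beta y,\ \|y-x\|_\infty\le r\}.\tag{1}
$$
By (T3), its order in $\beta$ takes finitely many values. Let $\nu(x)$ be the least order over $r>0$.

By Lemma 2(ii), $x\in Z(p)$ implies $\rho=o(\beta^p)$ for each $r$, and $x\in\overline{\operatorname{dom}}\,G_p$ implies $\rho=O(\beta^p)$ for each $r$. This gives both inclusions from left to right.

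Conversely, let $\nu(x)\ge p$ and fix $r$. The minimizers in (1) have $\beta^{-p}b$ bounded as $\beta\downarrow0$. Lemma 2(i) yields $(y,v)\in\operatorname{graph}G_p$ with $\|y-x\|_\infty\le r$, and $v=0$ if $\nu(x)>p$. Now let $r\to0$. ∎

## III. ALGORITHM

Fix $\alpha>0$. As in [1], an inner loop approximates a proximal point of $M_\beta$, and an outer loop updates the anchor and the parameter.

### A. The inner loop

Given $w$ and $\beta$, put $L=L_F+\beta L_G+\alpha$ and $\lambda=\alpha/L^2$. The iteration
$$
v^{k+1}=J_{\lambda A}\big(v^k-\lambda[Fv^k+\beta Gv^k+\alpha(v^k-w)]\big)
$$
contracts towards $J_{M_\beta/\alpha}w$ with factor $\varkappa=(1-\alpha^2/L^2)^{1/2}$.

### B. Stopping time

Stop when $\|v^{k+1}-v^k\|\le(1-\varkappa)e$. Then $v^{k+1}$ is within $e$ of the proximal point. Any other inner loop with this guarantee may be used.

### C. The outer loop

Starting at any index $t_0\ge1$, prox-penalization produces
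$$
u^t=J_{M_{\beta_t}/\alpha}w^t,\qquad\|w^{t+1}-u^t\|\le e_t,\qquad\sum_te_t<\infty.\tag{2}
$$
A *schedule* is a positive nonincreasing sequence with $\beta_t\to0$ and $\sum_t\beta_t=\infty$. Most of the analysis needs only one inequality. Put $\Delta_t^2=\|u^t-w^t\|^2+\|w^{t+1}-w^t\|^2$.

**Definition.** A *run* is a bounded sequence $(w^t,u^t)_{t\ge t_0}$ with $u^t\in D$ such that, for some $\gamma,c>0$ and summable $\delta_t\ge0$,
$$
\|w^{t+1}-y\|^2+2\gamma\langle b,u^t-y\rangle+c\Delta_t^2\le\|w^t-y\|^2+\delta_t\quad\forall(y,b)\in\operatorname{graph}M_{\beta_t}.\tag{3}
$$
An *exact run* is a sequence (2) with $e_t=0$ and $w^{t_0}\in D$.

Scheme (2) produces runs. Indeed, $\alpha(w^t-u^t)\in M_{\beta_t}u^t$, so monotonicity gives
$$
\|u^t-y\|^2+\tfrac2\alpha\langle b,u^t-y\rangle+\|u^t-w^t\|^2\le\|w^t-y\|^2 .
$$
This implies (3) with $\gamma=1/\alpha$, $c=1/3$ and $\delta_t=2\Omega e_t+2e_t^2$.

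So does the regularized extragradient method [4]. There $A=N_X$, $V_t=F+\beta_tG$, $\vartheta:=\gamma(L_F+\beta_1L_G)<1$, and
$$
u^t=\Pi_X(w^t-\gamma V_tw^t),\qquad w^{t+1}=\Pi_X(w^t-\gamma V_tu^t).
$$
The standard estimate for this step reads
$$
\|w^{t+1}-y\|^2+2\gamma\langle V_tu^t,u^t-y\rangle+(1-\vartheta^2)\|u^t-w^t\|^2\le\|w^t-y\|^2.
$$
Since $\langle V_tu^t-b,u^t-y\rangle\ge0$ and $\|w^{t+1}-u^t\|\le\|u^t-w^t\|$, we obtain (3) with $c=(1-\vartheta^2)/5$.

We will also analyze a rule that generates its own schedule.

> **Procedure FEEDBACK$(\alpha,w^1)$**
>
> (1) Set $N=1$ and $k=1$.
>
> (2) Perform a stage of $2^{kN}$ steps of scheme (2), with $\beta_t=2^{-k}$ and $e_t=t^{-2}$.
>
> (3) If an iterate produced in this stage is farther than $2^{-k/N}$ from the point where the stage began, replace $N$ by $N+1$.
>
> (4) Replace $k$ by $k+1$ and start the next stage.

## IV. CONVERGENCE ANALYSIS

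### A. The hidden hierarchy

**Theorem 4.** *Let (P) be tame. There are rationals $1=p_1<\dots<p_m$ such that, with $p_{m+1}=\infty$ and $\mathcal S_j=Z(p_j)$, the following hold.*

*(a) $\mathcal S_1\supsetneq\dots\supsetneq\mathcal S_m$. Moreover, $\overline{\operatorname{dom}}\,G_{p_j}=\mathcal S_{j-1}$, and $Z(p)=\mathcal S_j$ for $p_j\le p<p_{j+1}$.*

*(b) $\operatorname{zer}M_\beta\to\mathcal S_m$ in the Hausdorff distance as $\beta\downarrow0$.*

*(c) If (P) is polyhedral, all $p_j$ are integers not exceeding $d$. If in addition $p_j>d/2$, then $G_{p_j}$ is the subdifferential of a convex function.*

Thus *level $j$*, the inclusion $0\in G_{p_j}x$, is a monotone problem posed on the solution set of level $j-1$.

*Proof.* (a) Let $p_2<\dots<p_m$ be the finite values of $\nu$ that exceed $1$, and apply Lemmas 2(iv) and 3.

(b) If $x\in\mathcal S_m=\{\nu=\infty\}$, then for each $r$ the function (1) vanishes for small $\beta$. So $\operatorname{dist}(x,\operatorname{zer}M_\beta)\to0$. Conversely, by Lemma 2(i), limits of zeros of $M_{\beta_n}$ with $\beta_n\to0$ lie in $\mathcal S_m$. Compactness of $D$ gives (b).

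(c) On each polyhedron $P$ of $\Gamma$, problem (1) is a linear program in $(y,a,g,b,\epsilon)$: minimize $\epsilon$ subject to
$$
(y,a,g)\in P,\quad\|y-x\|_\infty\le r,\quad b=a+\beta g,\quad\|b\|_\infty\le\epsilon .
$$
Its feasible set contains no line, and only $d$ equations involve $\beta$. Apply Cramer's rule at an optimal vertex. For fixed $x,r$, the value $\rho(x,r,\beta)$ is given by one of finitely many quotients of polynomials in $\beta$ of degree at most $d$. Its order is therefore $\infty$ or an integer at most $d$.

Now let $p>d/2$. We show that $R_p$ has a symmetric derivative almost everywhere.

Fix a polyhedron $P$ of $\Gamma$, let $\Lambda$ be its direction space, and let $V$ be the projection of $\Lambda$ on the first factor. Every $(u,a,g)\in\Lambda$ is a positive multiple of a difference of points of $P$. Hence $\langle u,a\rangle\ge0$ and $\langle u,g\rangle\ge0$ on $\Lambda$. In particular, $(0,a,g)\in\Lambda$ forces $a,g\perp V$. So there are monotone linear maps $C_0,C_1$ on $V$ with $\Pi_Va=C_0u$ and $\Pi_Vg=C_1u$ on $\Lambda$. Put $C(\beta)=C_0+\beta C_1$.

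Let $U_P$ be the set of $x$ such that, for all small $\beta$, we have $x=y+\beta^{-p}(a+\beta g)$ for some $(y,a,g)\in P$. These finitely many semialgebraic sets cover $\mathbb R^d$ by (T2). For $x,x'\in U_P$, subtracting and projecting on $V$ gives
$$
R_px-R_px'=K\,\Pi_V(x-x'),\qquad K=\lim_{\beta\downarrow0}\big(\mathrm{Id}+\beta^{-p}C(\beta)\big)^{-1}.
$$

The product of the $k$ largest singular values of $C(\beta)$ is comparable to the largest modulus of its $k\times k$ minors. These minors are polynomials of degree at most $k$. Hence the nonzero singular values have nonnegative integer orders whose sum is at most $d$. At most one of them has order $p$. All other singular values $\varsigma$ of $\beta^{-p}C(\beta)$ tend to $0$ or to $\infty$.

Take a sequence $\beta\downarrow0$ along which the singular vectors converge. For a singular pair $\beta^{-p}C(\beta)v=\varsigma u$ we have $(\mathrm{Id}+\beta^{-p}C(\beta))^{-1}(v+\varsigma u)=v$. In the limit, $Kv=v$ if $\varsigma\to0$, and $Ku=0$ if $\varsigma\to\infty$. So the eigenspaces of the contraction $2K-\mathrm{Id}$ for $\pm1$ span a subspace of codimension at most one in $V$. Such eigenspaces of a contraction are also eigenspaces of its adjoint, for the same eigenvalues. Hence $K$ is symmetric.

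The interiors of the $U_P$ cover almost all of $\mathbb R^d$. Thus the monotone nonexpansive map $R_p$ has a symmetric derivative almost everywhere, and is the gradient of a convex function. A nonexpansive gradient of a convex function is a proximal map [23]. So $G_p$ is a subdifferential. ∎

The hidden levels can be essentially arbitrary, even when the upper level of (P) selects nothing.

**Theorem 5.** *Let $B$ be a tame maximally monotone operator on $\mathbb R^d$ with bounded domain. Let $H_1,\dots,H_l$ be tame, monotone and Lipschitz, with $H_l=\mathrm{Id}$. Put $K_0=\operatorname{zer}B$ and $K_i=\operatorname{zer}(H_i+N_{K_{i-1}})$.*

*For every rational $q_1>1$ there are rationals $q_1<\dots<q_l$ and a tame problem (P) on $\mathbb R\times\mathbb R^d$, with constant $G$, such that $\mathcal S_0=\mathcal S_1=\{0\}\times K_0$ and*
$$
G_{q_i}(0,x)=\mathbb R\times(H_i+N_{K_{i-1}})(x),\qquad i=1,\dots,l.
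$$
*Moreover, $Z(p)=\{0\}\times K_i$ for $q_i\le p<q_{i+1}$, where $q_0=1$ and $q_{l+1}=\infty$.*

*Proof.* We first build the family $B_\beta=B+\sum_i\beta^{q_i}H_i$ term by term. A maximally monotone operator whose zero set $K$ equals the closure of its domain is contained in $N_K$, hence equal to it. For the constant family $B$, Lemma 3 therefore shows that every hidden operator is $N_{K_0}$.

By Lemma 2(i),(ii) and maximality, adding a term $\beta^qH$ leaves the hidden operators of order $p<q$ unchanged and adds $H$ to the one of order $q$. This handles the first term.

Suppose that $i$ terms have been added and that $Z(q_i)=K_i$. By Lemma 3 there is a rational $q_{i+1}\in(q_i,2q_1-1)$ such that the current $\nu$ has no value in $(q_i,q_{i+1}]$. The hidden operators with orders in that interval equal $N_{K_i}$. Adding $\beta^{q_{i+1}}H_{i+1}$ produces $H_{i+1}+N_{K_i}$ at order $q_{i+1}$, as required.

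Next we turn the parameter into a variable. Write $q_i=n_i/k$ with positive integers. Then $q_l<2q_1-1$ gives $n_l+k-1\le2n_1-2$. For $s\in[0,1]$ define
$$
M(s,x)=\big(Cs^k+N_{[0,1]}(s)\big)\times\Big(Bx+\sum_is^{n_i}H_ix\Big),\qquad G\equiv(-C,0).\tag{4}
$$
Let $\hat F(s,x)=(Cs^k,\sum_is^{n_i}H_ix)$. For $s\ge s'$ and $x,x'\in\overline{\operatorname{dom}}\,B$, the product $\langle\hat F(s,x)-\hat F(s',x'),(s-s',x-x')\rangle$ is at least
$$
Cs^{k-1}(s-s')^2-c_0s^{n_1-1}(s-s')\|x-x'\|+s^{n_l}\|x-x'\|^2,
$$
where $c_0$ does not depend on $C$. This is nonnegative for $C>c_0^2/4$. So $M$ is monotone.

For small $\lambda$, the map $z\mapsto J_{\lambda(N_{[0,1]}\times B)}(\xi-\lambda\hat Fz)$ is a contraction of $[0,1]\times\overline{\operatorname{dom}}\,B$ for every $\xi$. Hence $\mathrm{Id}+\lambda M$ is onto and $M$ is maximal. Assumption 1 holds with $A=M$ and $F=0$, and $\mathcal S_0=\{0\}\times K_0$.

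At $s=\beta^{1/k}$, the first component of $M_\beta$ contains $0$ and the second is $B_\beta$. Let $\tilde G_p$ be the hidden operators of $(B_\beta)$. Lemma 2(i),(ii) gives $\{0\}\times\tilde G_px\subseteq G_p(0,x)$. For $p\ge1$ the domain of $G_p$ lies in $\{0\}\times\mathbb R^d$. Maximality of $\tilde G_p$ and of $G_p$ now yields $G_p(0,x)=\mathbb R\times\tilde G_px$. ∎

### B. Selection

Let $y(\beta)$ have bounded variation near $0$, and let $b(\beta)\in M_\beta y(\beta)$. For a run put $\phi_t=\|w^t-y(\beta_t)\|^2$. Then (3) gives
$$
\phi_{t+1}+2\gamma\langle b(\beta_t),u^t-y(\beta_t)\rangle+c\Delta_t^2\le\phi_t+\epsilon_t,\tag{5}
$$
where $\epsilon_t=\delta_t+O(\|y(\beta_{t+1})-y(\beta_t)\|)$. This error is summable because the schedule is monotone.

Call $\lim_{\beta\downarrow0}y(\beta)$ a *stable point* if $\sum_t\|b(\beta_t)\|<\infty$. By Lemma 2(ii), all points of $\operatorname{dom}G_p$ are stable when $(\beta_t)\in\ell^p$.

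For weights $\mu_t>0$ with $\sum_t\mu_t=\infty$, define
$$
\bar u^T=\frac{\sum_{t=t_0}^T\mu_tu^t}{\sum_{t=t_0}^T\mu_t}.
$$

**Lemma 6.** *Let Assumption 2 hold and consider a run.*

*(i) Suppose that stable points exist, and let $\mathcal L$ be their closed affine hull. Then $\sum_t\Delta_t^2<\infty$, and $\|w^t-z\|$ converges for each $z\in\mathcal L$. The averages have at most one weak cluster point in $\mathcal L$.*

*(ii) Suppose that $\kappa_t=\mu_t\beta_t^{-p}$ is monotone and $\kappa_T=o(\sum_{t\le T}\mu_t)$. Then all weak cluster points of the averages lie in $Z(p)$.*

*Proof.* (i) For a stable point, the inner product in (5) is absolutely summable. So $\phi_t$ converges and $\sum_t\Delta_t^2<\infty$. Since $\|w^t-z\|^2-\|z\|^2$ is affine in $z$ and the run is bounded, convergence of the distances extends to $\mathcal L$.

Consequently $\langle u^t,z-z'\rangle$ converges for $z,z'\in\mathcal L$, and so does $\langle\bar u^T,z-z'\rangle$. If both points are weak cluster points, then $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$.

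(ii) Let $(y,v)\in\operatorname{graph}G_p$ and insert the curve of Lemma 2(ii) in (5). Multiplying by $\kappa_t$ and summing by parts gives
$$
\sum_{t\le T}\mu_t\langle v(\beta_t),u^t-y(\beta_t)\rangle\le O(1+\kappa_T).
$$
Every weak cluster point $\bar u$ therefore satisfies $\langle v,\bar u-y\rangle\le0$. By maximality, $0\in G_p\bar u$. ∎

For a tame problem, define the *depth* of a schedule as the largest $j$ with $\sum_t\beta_t^{p_j}=\infty$.

**Theorem 7.** *Let (P) be tame and let the schedule have depth $j$.*

*(a) For every run, the averages with weights $\beta_t^{p_j}$ converge to a point $w^*\in\mathcal S_j$. Moreover, $\sum_t\Delta_t^2<\infty$, and $\|w^t-z\|$ converges for each $z\in\mathcal S_j$. If $(w^t)$ converges, its limit is $w^*$.*

*(b) The points $w^*$ of the exact runs, over all starting indices and starting points, are dense in $\mathcal S_j$.*

*In particular, $w^*\in\mathcal S_i$ for all runs if and only if $\sum_t\beta_t^{p_i}=\infty$.*

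*Proof.* A dense subset of $\mathcal S_j$ consists of stable points. If $j<m$, take $\operatorname{dom}G_{p_{j+1}}$. If $j=m$, each $z\in\mathcal S_m$ is stable by Theorem 4(b), through the tame curve $y(\beta)=\Pi_{\operatorname{zer}M_\beta}z$ with $b=0$. Part (a) now follows from Lemma 6 with $\kappa_t=1$.

For (b), take a stable point with curve $y(\beta)$ and start an exact run at $w^{t_0}=y(\beta_{t_0})$. By (5), $\sup_{t\ge t_0}\phi_t$ is bounded by the tail of a convergent series. The series does not depend on $t_0$, since exact runs stay in $D$. Let $t_0\to\infty$. ∎

### C. Averaged iterates

We first show that a level given by a convex function adds no oscillation.

**Lemma 8.** *Let (P) be tame, let $1\le i\le j$, where $j$ is the depth, and suppose that $G_{p_i}=\partial\varphi$. Then every run satisfies*
$$
\liminf_t\operatorname{dist}(w^t,\mathcal S_i)=\liminf_t\operatorname{dist}(w^t,\mathcal S_{i-1}).
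$$

*Proof.* Only "$\le$" needs proof. Let $w^{t_n}\to x$; then $x\in D$. Fix $(y_0,v_0)\in\operatorname{graph}\partial\varphi$, numbers $s,\theta>0$, and an integer $K\ge1$. Put $h=s/K$ and
$$
y_k=J_{h\partial\varphi}y_{k-1},\qquad v_k=(y_{k-1}-y_k)/h\in\partial\varphi(y_k),\qquad1\le k\le K.
$$
Since $y_0=J_{h\partial\varphi}(y_0+hv_0)$, we have $\|y_k-y_0\|\le kh\|v_0\|$.

Let $\lambda_t=\gamma\beta_t^{p_i}$ and $\tau_t=\sum_{t_n\le r<t}\lambda_r$. Choose $t_n'$ with $\tau_{t_n'}\to s$, and consider the windows $t_n\le t\le t_n'$. Let $\phi_k^t$ be the quantity in (5) for the curve that Lemma 2(ii) attaches to $(y_k,v_k)$.

For every $w$ and $k\ge1$,
$$
-2h\langle v_k,w-y_k\rangle\le\|w-y_{k-1}\|^2-\|w-y_k\|^2 .
$$
Since $u^t-w^{t+1}\to0$, inequality (5) gives
$$
(1+\lambda_t/h)\phi_k^{t+1}\le\phi_k^t+(\lambda_t/h)\phi_{k-1}^{t+1}+\epsilon_t',\qquad1\le k\le K.\tag{6}
$$
Here $\epsilon_t'\ge0$ is a summable term plus $o(\lambda_t)$, so its sum over the $n$-th window tends to zero.

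Put $E=\Omega^2\|v_0\|^2/\theta$ and
$$
\psi_k^t=\|x-y_0\|^2+\theta+E\big[(\tau_t-kh)^2+h\tau_t\big].
$$
A direct computation shows that $\psi$ satisfies (6) with equality when $\epsilon'_t$ is replaced by $-E\lambda_t^2$. On the two boundaries we have, uniformly as $n\to\infty$,
$$
\phi_k^{t_n}\le\|x-y_0\|^2+2\Omega\|v_0\|kh+o(1),\qquad\phi_0^t\le\|x-y_0\|^2+2\Omega\|v_0\|\tau_t+o(1).
$$
The second bound comes from summing (5). Since $2\Omega\|v_0\|r\le\theta+Er^2$, we get $\phi\le\psi+o(1)$ on both boundaries.

Let $\chi^t=\max_{0\le k\le K}(\phi_k^t-\psi_k^t)$. If the maximum at time $t+1$ is attained at $k=0$, then $\chi^{t+1}\le o(1)$. Otherwise (6) gives $\chi^{t+1}\le\chi^t+\epsilon_t'+E\lambda_t^2$. Hence $\chi^{t_n'}\le o(1)$, and
$$
\liminf_t\operatorname{dist}(w^t,\mathcal S_i)\le\big(\|x-y_0\|^2+\theta+Es^2/K\big)^{1/2}+\operatorname{dist}(y_K,\mathcal S_i).
$$

The proximal point estimate of [24] gives $\varphi(y_K)-\min\varphi\le\Omega^2/(2s)$. By compactness and lower semicontinuity, the last distance tends to zero as $s\to\infty$, uniformly in $K$. Let $K\to\infty$, and then $s\to\infty$ and $\theta\to0$. Finally take the infimum over $y_0\in\operatorname{dom}\partial\varphi$, which is dense in $\mathcal S_{i-1}$, and over the cluster points $x$. ∎

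In the next theorem, $\sigma=0$ gives plain averages and $\sigma=\eta$ gives the weights of [5].

**Theorem 9.** *Let $\beta_t=t^{-\eta}$ with $0<\eta<1$, and let $\mu_t=t^{-\sigma}$ with $\sigma<1$.*

*(a) Let $\mathcal H$ be separable and let Assumption 2 hold. There is a countable set $\mathcal E$, depending only on (P), such that for $\eta\notin\mathcal E$ the averages of every run converge weakly to a solution of (P). If $\mathcal H=\mathbb R^d$, then $|\mathcal E|\le d$.*

*(b) The averages of all runs converge on all tame problems if and only if $\eta$ is irrational.*

*(c) They converge on all polyhedral problems in $\mathbb R^d$ if and only if $1/\eta\notin\{2,\dots,\lfloor d/2\rfloor\}$.*

*(d) With the weights $\mu_t=1/t$ instead, they converge to a solution on every tame problem, for every $\eta\in(0,1]$.*

*Proof.* (a) Let $Z^-(\eta)=\bigcap_{p<1/\eta}Z(p)\subseteq\mathcal S_1$, and let $\mathcal L^+(\eta)$ be the closed affine hull of $\bigcup_{p>1/\eta}Z(p)$. Lemma 6(ii) applies whenever $p\eta<1$, because $\kappa_t=t^{p\eta-\sigma}$. So all weak cluster points lie in $Z^-(\eta)$. By Lemma 6(i), at most one lies in $\mathcal L^+(\eta)$. We may therefore take
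$$
\mathcal E=\{\eta:\ Z^-(\eta)\not\subseteq\mathcal L^+(\eta)\}.
$$
For $\eta\in\mathcal E$ choose a unit vector parallel to the closed affine hull of $Z^-(\eta)$ and orthogonal to the direction space of $\mathcal L^+(\eta)$. If $\eta'<\eta$, then $Z^-(\eta')\subseteq\mathcal L^+(\eta)$. So these vectors are orthonormal, which bounds the size of $\mathcal E$.

(b) Theorem 4(a) gives $\mathcal E\subseteq\{1/p_2,\dots,1/p_m\}\subset\mathbb Q$. Section V-B gives a counterexample in $\mathbb R^3$ for each rational $\eta$.

(c) Necessity is shown in Section V-A. By the proof of (b) and Theorem 4(c), sufficiency remains to be proved only when $1/\eta=p_j>d/2$. Then the depth is $j$, the operator $G_{p_j}$ is a subdifferential, and the cluster points of the averages lie in $Z^-(\eta)=\mathcal S_{j-1}$.

By Theorem 7(a), all cluster points $x$ of $(w^t)$ have the same distance to each point of $\mathcal S_j$. So they have the same projection $z$ on $\mathcal S_j$. Lemma 8 gives $\|x-z\|\le\operatorname{dist}(x,\mathcal S_{j-1})$, that is, $x\in z+N_{\mathcal S_{j-1}}(z)$. This closed convex set then contains the cluster points of the averages. It meets $\mathcal S_{j-1}$ only in $z$.

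(d) The depth $j$ satisfies $p_j\eta\le1$, so $\kappa_t=t^{p_j\eta-1}$ is monotone and bounded. Conclude as in Theorem 7(a). ∎

### D. Last iterate

**Theorem 10.** *Fix a schedule. In (b)–(d), "converge" means that $(w^t)$ converges to a solution of (P).*

*(a) Let (P) be tame, with depth $j$. Let $i\le j$ be the largest index for which $G_{p_i}$ is not a subdifferential. If there is no such index, or if $\sum_t\beta_t^{2p_i}=\infty$, then in every run $(w^t)$ converges to a point of $\mathcal S_j$.*

*(b) Let $d\ge2$. All runs converge on all polyhedral problems in $\mathbb R^d$ if and only if $\sum_t\beta_t^{2\lfloor d/2\rfloor}=\infty$.*

*(c) All runs converge on all tame problems if and only if $\sum_t\beta_t^p=\infty$ for every $p$.*

*(d) All runs converge on all tame problems with $G=\nabla g$ if and only if $\sum_t\beta_t^p$ is infinite for all $p>1$ or finite for all $p>1$.*

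*Proof.* (a) Inequality (3) and boundedness give
$$
\langle b,u^t-y\rangle\le O(\Delta_t+\delta_t)\quad\text{uniformly in }(y,b)\in\operatorname{graph}M_{\beta_t}.\tag{7}
$$
Taking $b=a+\beta_tGy$ with $a\in My$ shows that all cluster points lie in $\mathcal S_0$.

Suppose that $\sum_t\beta_t^{2p_i}=\infty$. Since $(\Delta_t+\delta_t)\in\ell^2$, there is a subsequence along which $\Delta_t+\delta_t=o(\beta_t^{p_i})$ and $u^t\to x$. Insert the curves of Lemma 2(ii) in (7) and divide by $\beta_t^{p_i}$. We get $\langle v,x-y\rangle\le0$ on the graph of $G_{p_i}$. So $x\in\mathcal S_i$.

In either case, Lemma 8 applies to the remaining levels and gives a cluster point in $\mathcal S_j$. By Theorem 7(a), the distance to that point converges. Hence it converges to zero.

(b) Sufficiency follows from (a) and Theorem 4(c). Conversely, suppose that the series converges. Let $p\le\lfloor d/2\rfloor$ be the least positive integer with $(\beta_t)\in\ell^{2p}$. Then $(\beta_t)\notin\ell^p$, because either $p=1$ or $p\le2(p-1)$. Section V-A gives a divergent exact run.

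(c) Sufficiency follows from (a), and necessity from (b).

(d) The first alternative is covered by (c). Under the second the depth is $1$, and $G_1=\nabla g+N_{\mathcal S_0}$ is a subdifferential, so (a) applies. If neither holds, then $p^*=\inf\{p:(\beta_t)\in\ell^p\}$ lies in $(1,\infty)$. Choose rationals $q_1<p^*<q_2<2q_1-1$ and use Section V-B. ∎

**Theorem 11.** *On every tame problem, the iterates of FEEDBACK converge to a solution $w^*$ of (P), and $\|w^t-w^*\|=O(t^{-r})$ for some $r>0$ that may depend on the problem and the run. No prescribed schedule has this property for all exact runs on all tame problems.*

*Proof.* By Theorem 4(b) and (T3), the Hausdorff distance from $\operatorname{zer}M_\beta$ to $\mathcal S_m$ is $O(\beta^\theta)$ for some $\theta\in(0,1]$. There is also $q>0$ such that, for small $\beta$,
$$
b\in M_\beta x,\quad\|b\|<\beta^q\quad\Longrightarrow\quad\operatorname{dist}(x,\operatorname{zer}M_\beta)<\beta.\tag{8}
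$$
Indeed, consider the infimum of $\|b\|$ over pairs that violate the conclusion, truncated at $1$. It is positive by compactness and tame in $\beta$, so (T3) applies.

Fix an integer $N_0>\max\{2q,1/\theta\}$. Consider a stage with $N\ge N_0$ and $\beta=2^{-k}$. It begins at a time $t\ge2^{k-1}$, so its errors sum to at most $4\beta$. Summing (3) with $y\in\operatorname{zer}M_\beta$ and $b=0$ shows that some step of the stage has $\|u^t-w^t\|=O(\beta^{N_0/2})$. For large $k$, (8) puts this $u^t$ within $\beta$ of $\operatorname{zer}M_\beta$. The distance to any zero grows by at most $e_t$ per step. So the stage ends within $5\beta$ of $\operatorname{zer}M_\beta$.

The next stage therefore begins within $O(\beta^\theta)$ of a zero of $M_{\beta/2}$, and it stays within $O(\beta^\theta)$ of its first point. The constants do not depend on $N$. For large $k$ this bound is below $(\beta/2)^{1/N_0}$, so $N$ is not increased. Hence $N$ is eventually constant.

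From then on, stage $k$ moves by at most $2^{-k/N}$. So $w^t\to w^*$, and in stage $k$ we have $\|w^t-w^*\|=O(2^{-k/N})$ and $t\le2^{kN+1}$. This gives the rate with $r=1/N^2$. Each stage contributes at least $1$ to $\sum_t\beta_t$, so the generated sequence is a schedule. Theorem 7 gives $w^*\in\mathcal S_1$.

For the last claim, take $M(s)=s+N_{[0,1]}(s)$ and $G\equiv-1$, so that $\mathcal S_1=\{0\}$. Start an exact run at $1$, at a time when $\beta_t\le1$. By induction, $w^{t+1}\ge\beta_t$. A polynomial rate thus forces $(\beta_t)$ into some $\ell^p$. By the proof of Theorem 10(c), an exact run then diverges on another tame problem. ∎

## V. WORKED EXAMPLES

Both families below can be analyzed explicitly, and they complete the necessity proofs. We take $\alpha=1$. Multiplying $M$ and $G$ by $\alpha$ gives the same exact runs for any other value.

In both, a fixed complex linear function of $w^t$ has the form
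$$
(Z+o(1))\exp\Big(-\mathrm i\sum_{t_0\le s<t}\omega_s\Big),\qquad Z\ne0,\quad\omega_t\to0.\tag{9}
$$
If the $\omega_t$ have one sign and are not summable, (9) diverges. If $\omega_t=\pm1/t$ up to a summable term, (9) equals $(Z'+o(1))t^{\mp\mathrm i}$ with $Z'\ne0$. Its averages with weights $t^{-\sigma}$, $\sigma<1$, are then
$$
Z'\,\frac{1-\sigma}{1-\sigma\mp\mathrm i}\,T^{\mp\mathrm i}+o(1),
$$
so they diverge too.

### A. Bilinear games

Let $1\le p\le d/2$ be an integer. Let $Q_0$ and $Q_1$ be the symmetric $p\times p$ matrices whose $(k,l)$ entry is $1$ if $k+l=p$, respectively $k+l=p+1$, and $0$ otherwise. Consider the zero-sum games with lower payoff $x^\top Q_0y$ and upper payoff $x^\top Q_1y$, where $x,y\in[-1,1]^p$. If $d>2p$, add coordinates in $[-1,1]$ on which $F$ and $G$ vanish. Example 2 is the case $p=2$.

With $w=y+\mathrm ix$, the operators are $F=\mathrm iQ_0$ and $G=\mathrm iQ_1$. An exact run that starts in the Euclidean unit ball stays there and obeys
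$$
w^{t+1}=\big(\mathrm{Id}+\mathrm i(Q_0+\beta_tQ_1)\big)^{-1}w^t .
$$

The matrix $Q_0$ has a simple eigenvalue $0$, and its other eigenvalues are $\pm1$. Also $\det(Q_0+\beta Q_1)=\pm\beta^p$. So for small $\beta$ the pencil has a simple eigenvalue $\omega(\beta)=\pm\beta^p(1+O(\beta))$, with a real analytic unit eigenvector $\xi(\beta)$.

Put $\omega_t=\omega(\beta_t)$ and $\zeta_t=\xi(\beta_t)^\top w^t$. Then
$$
|\zeta_{t+1}-e^{-\mathrm i\omega_t}\zeta_t|\le O(\omega_t^2)+\|\xi(\beta_{t+1})-\xi(\beta_t)\|.
$$
If $(\beta_t)\in\ell^{2p}$, the right side is summable. Start at $\xi(\beta_{t_0})/2$, with $t_0$ so large that the remaining sum is below $1/4$. Then $\xi(0)^\top w^t$ has the form (9). The steps are invertible linear maps, so a multiple of this run extends back to $t=1$ inside the unit ball.

The iterates therefore diverge if $(\beta_t)\in\ell^{2p}\setminus\ell^p$, and the averages diverge if $\beta_t=t^{-1/p}$. For $p=1$ we have $\mathcal S_1=\{0\}$. With a square summable schedule, such as $\beta_t=t^{-0.55}$, no cluster point of this run solves (P).

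### B. A polynomial lower level with a linear objective

Let $1<q_1<q_2<2q_1-1$ be rational. Use (4) with $l=2$, where $B$ is the normal cone of the unit disc in $\mathbb C$, $H_1z=\mathrm iz$ and $H_2z=z$. The proof of maximal monotonicity in Theorem 5 used only these inequalities between the exponents. We obtain a semialgebraic problem in $\mathbb R^3$ whose upper objective is $-Cs$.

Start at $(s,z)=(1,1)$, at a time when $\beta_t\le1$. The exact run satisfies
$$
s_t-s_{t+1}=C(s_{t+1}^k-\beta_t),\qquad z_{t+1}=\frac{z_t}{1+s_{t+1}^{n_2}+\mathrm i\,s_{t+1}^{n_1}} .
$$
By induction, $\beta_t^{1/k}\le s_{t+1}\le s_t$. Hence $s_{t+1}^k=\beta_t+\epsilon_t$ with $\epsilon_t\ge0$ summable. Since $q_2<2q_1$, it follows that
$$
z_{t+1}=z_t\exp\big(-\mathrm i\beta_t^{q_1}+O(\beta_t^{q_2}+\epsilon_t)\big).
$$
If $(\beta_t)\in\ell^{q_2}$, then $z_t$ has the form (9) with $\omega_t=\beta_t^{q_1}$.

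The iterates therefore diverge if $(\beta_t)\in\ell^{q_2}\setminus\ell^{q_1}$. For $\beta_t=t^{-\eta}$ with rational $\eta\in(0,1)$, the choice $q_1=1/\eta$ makes the averages diverge.
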